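\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathsf K}
\newcommand{\E}{\mathsf E}

\begin{document}
\title{Minimal norms of contracting output feedback laws for heat equations with sampled-data controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a heat equation with a bounded potential, Lin, Liu and Wang constructed a sampled-data output feedback law which contracts the $L^2$-norm by the factor $e^{-2\gamma T}$ in each period of length $2T$. As $T\to0$, they placed its norm between $c/T$ and $e^{C/T}$. We study the minimal norm among all bounded linear laws with this contraction property. Suppose that the control and observation regions are unions of balls of fixed radii. Let $\gamma_c$ be the smaller of the first Dirichlet eigenvalues of their complements. As $T\to0$, the minimal norm has a finite limit if $\gamma<\gamma_c$, diverges subexponentially if $\gamma=\gamma_c$, and grows exponentially in $1/T$ if $\gamma>\gamma_c$. We give geometric lower and upper bounds for the exponent, whose ratio tends to one as $\gamma\downarrow\gamma_c$. In dimension one, when both regions are intervals touching the boundary, we find the exponent exactly, for every bounded potential, in terms of complete elliptic integrals. The lower bound holds for arbitrary open regions. It shows that the law of Lin, Liu and Wang has norm at least $e^{c/T}$, unless both regions are dense.
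\end{abstract}

\section{Introduction}

Our setting is that of Lin, Liu and Wang \cite{LLW}. Fix a bounded connected open set $\Omega\subset\mathbb R^d$, $d\ge1$, of class $C^2$, and a real potential $V\in L^\infty(\Omega)$. Put $A=\Delta-V$, with domain $H^2(\Omega)\cap H^1_0(\Omega)$. The control region $\omega$ and the observation region $\omega_1$ are nonempty open subsets of $\Omega$, and $\mathds 1_\omega$, $\mathds 1_{\omega_1}$ denote extension by zero. A number $T>0$ and a bounded linear operator $F:L^2(\omega_1)\to L^2(\omega)$ define the closed-loop equation
\begin{equation}\label{loop}
y'(t)-Ay(t)=\mathds 1_\omega\sum_{i=0}^\infty\chi_{[(2i+1)T,(2i+\frac32)T)}(t)\,
F\big(\mathds 1_{\omega_1}^*y((2i+\tfrac34)T)\big),\quad t>0.
\end{equation}
Let $S_T(F)$ be the map $y(0)\mapsto y(2T)$ on $L^2(\Omega)$. We call $F$ \emph{contracting with rate $\gamma$} if $\|S_T(F)\|\le e^{-2\gamma T}$. This paper is about the quantity
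\begin{equation}\label{defN}
\N(T,\gamma)=\inf\{\|F\|:\ \|S_T(F)\|\le e^{-2\gamma T}\}.
\end{equation}

\subsection{Notations}

Function spaces are real. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$, and $\|\cdot\|_G$ refers to $L^2(G)$. We put $\gamma_0=\|V\|_\infty$. The eigenvalues of $-A$ are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\xi_j$. We always assume $\gamma>\lambda_1$, since otherwise $F=0$ is contracting. Let
\[
Q(\varphi)=\int_\Omega(|\nabla\varphi|^2+V\varphi^2)\,dx,\qquad
\Sigma=\{\varphi\in H_0^1(\Omega):\|\varphi\|=1\}.
\]
The distance $\dist(x,x')$ is the infimum of the lengths of curves in $\Omega$ joining $x$ to $x'$. For a nonempty open set $G\subset\Omega$ and $\varphi\in\Sigma$, put
\[
\delta(\varphi,G)=\dist(\supp\varphi,G),\qquad
\mu(G)=\inf\{Q(\psi):\psi\in\Sigma,\ \psi=0\text{ a.e. in }G\},
\]
with $\inf\emptyset=+\infty$. The threshold rate is
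\begin{equation}
\gamma_c=\min\{\mu(\omega),\mu(\omega_1)\}.
\end{equation}

We call $b>0$ an \emph{admissible radius} for $G$ in two cases: $G$ is a union of open balls of radius $b$; or $d=1$ and $G$ is an interval of length $b$ sharing an endpoint with $\Omega$. Every $G$ of class $C^2$ has an admissible radius. If $G$ has one, then $\mu(G)$ is the first Dirichlet eigenvalue of $-\Delta+V$ in $\Omega\setminus\overline G$ (see Step 4 in the proof of Theorem \ref{main}). Several results assume:
\begin{itemize}
\item[(H)] $\omega$ and $\omega_1$ have admissible radii $b$ and $b_1$, respectively.
\end{itemize}

For $0<m<1$, let $\K$ and $\E$ be the complete elliptic integrals of the first and second kind with modulus $m$. Let $\K'$ and $\E'$ be those with modulus $\sqrt{1-m^2}$. For $b,r>0$ define
\begin{equation}\label{Gamma}
\Gamma_b(r)=\frac{\pi}{8}(b+r)^2\,\frac{m^2\K\K'-(\K-\E)\E'}{m^2\K^2},
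\quad\text{where}\quad\frac{\K-\E}{m\K}=\frac b{b+r},
\end{equation}
and put $\Gamma_b(0)=0$. By Lemma \ref{lemGamma}, $m$ is uniquely determined and $\Gamma_b(r)\sim\pi^2r^2/16$ as $r\to0$. Positive constants $c$ and $C$ may change from line to line. They never depend on the small parameter $T$ or $t$.

\subsection{Aims, previous works and motivations}

\noindent{\bf Aims.} We first decide for which rates $\N(T,\gamma)$ blows up as $T\to0$. We then determine the speed of the blow-up, down to the constant in the exponent when we can.

\medskip
\noindent{\bf Previous works.} Building on the impulse feedback of Phung, Wang and Xu \cite{PWX}, the paper \cite{LLW} constructs, for all $T,\gamma>0$, a law $\mathcal F_T$ which is contracting with rate $\gamma$. Its Theorem 4.2 gives
\begin{equation}\label{old}
c/T\le\|\mathcal F_T\|\le e^{C/T}\quad\text{for small }T.
\end{equation}
Hence $\N(T,\gamma)\le e^{C/T}$. The lower bound in (\ref{old}) concerns $\mathcal F_T$ only. We know of no other published estimate for $\N(T,\gamma)$. For continuous-time state feedback, estimates in terms of the decay rate are given in \cite{X,XXZ}.

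The cost of fast open-loop controls is much better understood. Miller \cite{M} bounded its exponent from below by $\frac14\sup_x\dist(x,\omega)^2$. Boulard, Hayat and Tr\'elat \cite{BHT} extended this Gaussian bound to weighted inequalities on metric measure spaces. See \cite{LL1} for obstructions other than distance, and \cite{G} for recent work in dimension one. Those results concern reaching a target exactly. They give no lower bound for (\ref{defN}), where the norm has to decrease only by a fraction of order $T$.

In finite dimensions and continuous time, a strictly dissipative closed loop can be obtained by static output feedback exactly when the open loop is strictly dissipative on the kernels of the output map and of the adjoint input map; see \cite{WM}. The condition $\gamma<\gamma_c$ is the analogue of this criterion. Algorithms for stabilizing matrices of small norm are studied in \cite{GS}.

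\medskip
\noindent{\bf Motivations.} The two bounds in (\ref{old}) are far apart. Moreover, Section 1.3 of \cite{LLW} suggests that the blow-up as $T\to0$ may be a defect of the particular design. To test this, one has to compare $\mathcal F_T$ with all laws that achieve the same contraction.

\subsection{Main results}

The theorems are stated in Section 4. They involve the two exponents
\begin{align}
\kappa_-(\gamma)&=\sup\Big\{\frac{\pi^2}{8}\delta(\varphi,\omega)^2+\frac{\pi^2}{12}\delta(\varphi,\omega_1)^2:\ \varphi\in\Sigma,\ Q(\varphi)<\gamma\Big\},\label{kminus}\\
\kappa_+(\gamma)&=\sup\Big\{2\Gamma_b(\delta(\varphi,\omega))+\frac43\Gamma_{b_1}(\delta(\varphi,\omega_1)):\ \varphi\in\Sigma,\ Q(\varphi)<\gamma\Big\},\label{kplus}
\end{align}
the second of which is defined under (H). Here is a summary.

(i) For arbitrary $\omega$ and $\omega_1$, we have $\liminf_{T\to0}T\ln\N(T,\gamma)\ge\kappa_-(\gamma)$. For every $\gamma>0$, the law of \cite{LLW} satisfies
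\begin{equation}\label{theirs}
\liminf_{T\to0}T\ln\|\mathcal F_T\|\ge\sup_{x\in\Omega}\Big(\frac{\pi^2}{8}\dist(x,\omega)^2+\frac{\pi^2}{12}\dist(x,\omega_1)^2\Big).
\end{equation}

(ii) Assume (H) and let $T\to0$. If $\gamma<\gamma_c$, then $\N(T,\gamma)$ has a finite limit, given by a variational formula. If $\gamma=\gamma_c$, then $\N(T,\gamma)\to\infty$ and $T\ln\N(T,\gamma)\to0$. If $\gamma>\gamma_c$, then $\kappa_-(\gamma)>0$ and
\[
e^{(\kappa_-(\gamma)-o(1))/T}\le\N(T,\gamma)\le e^{(\kappa_+(\gamma)+o(1))/T}.
\]
Moreover, $\kappa_+(\gamma)/\kappa_-(\gamma)\to1$ as $\gamma\downarrow\gamma_c$.

(iii) Let $d=1$, and let $\omega$, $\omega_1$ be intervals of lengths $b$, $b_1$, each sharing an endpoint with $\Omega$. Then $T\ln\N(T,\gamma)\to\kappa_+(\gamma)$ for every $V$ and every $\gamma>\lambda_1$. The same holds for concentric balls in $\mathbb R^3$ with a radial potential.

\medskip
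We add some comments.
\begin{itemize}
\item By (\ref{theirs}), the upper bound in (\ref{old}) has the correct form, unless both regions are dense in $\Omega$. Under (H), another contracting law avoids the blow-up exactly when $\gamma<\gamma_c$.

\item The constants in (\ref{kminus}) are $2\cdot\frac{\pi^2}{16}$ and $\frac43\cdot\frac{\pi^2}{16}$. The factors $2$ and $\frac43$ come from the waiting times $T/2$ and $3T/4$ in (\ref{loop}). Gaussian estimates would give $\frac14$ in place of $\frac{\pi^2}{16}$. By (ii), neither constant can be increased.

\item Take $\Omega=(0,\ell)$, $V\equiv-\nu$ and $\omega=\omega_1=(0,b)$ with $b<\ell$. Then $\gamma_c=\pi^2/(\ell-b)^2-\nu$, and (iii) reads (see Remark \ref{mono})
\begin{equation}\label{example}
\lim_{T\to0}T\ln\N(T,\gamma)=\frac{10}{3}\,\Gamma_b\Big(\ell-b-\frac{\pi}{\sqrt{\gamma+\nu}}\Big),\qquad\gamma>\gamma_c.
\end{equation}

\item If $\omega$ is not dense, an exponential lower bound persists when a fixed overshoot is allowed, provided the rate is large enough (Corollary \ref{cor}). We make no claim about laws with unrestricted overshoot. We also leave open the exact order at $\gamma=\gamma_c$, and the convergence of $T\ln\N(T,\gamma)$ for $\gamma>\gamma_c$ outside the cases in (iii).

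\item Several tools are borrowed. Lemma \ref{split} is a known splitting principle for bilinear forms, used in \cite{PS,HM}; we include a proof. The use of finite propagation speed for functions of $A$ goes back to \cite{CGT}. The factors in (\ref{psi}) are the classical window functions of van der Maas \cite{vdM}. Functions like the one in Lemma \ref{extremal} occur in constrained equilibrium problems, for instance in \cite{DK}. The upper bound relies on Tataru's unique continuation theorem \cite{T}.
\end{itemize}

\subsection{Plan of this paper}

Section 2 expresses $\N(T,\gamma)$ as the best constant in a bilinear observability inequality. Section 3 studies which states can be made exponentially small on an open set, at one short time, by a small change of the initial datum. Section 4 combines the two and proves the main theorems.

\section{A duality formula for the minimal norm}

Put $J_T=\frac2T\int_0^{T/2}e^{sA}ds$. This operator is injective and tends strongly to the identity as $T\to0$. Duhamel's formula gives
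\begin{equation}\label{mon}
S_T(F)=e^{2TA}+\mathcal B_T^*F\,\mathcal C_T,\quad
\mathcal B_T=\frac T2\mathds 1_\omega^*e^{TA/2}J_T,\quad
\mathcal C_T=\mathds 1_{\omega_1}^*e^{3TA/4}.
\end{equation}
Both $\mathcal B_T$ and $\mathcal C_T$ are compact. They are also injective: if $t>0$ and $e^{tA}\zeta$ vanishes on a nonempty open set, then $\zeta=0$ (see \cite[Theorem 2.1]{PWX}). For unit vectors $\zeta,\Phi\in L^2(\Omega)$, set
\[
D_T(\zeta,\Phi)=\frac{\langle e^{2TA}\zeta,\Phi\rangle-e^{-2\gamma T}}{2T}.
\]

\begin{theorem}\label{duality}
For all $T>0$ and $\gamma>\lambda_1$, the infimum in (\ref{defN}) is positive, finite and attained, and
\begin{equation}\label{dual}
\N(T,\gamma)=\sup_{\|\zeta\|=\|\Phi\|=1}
\frac{4D_T(\zeta,\Phi)}{\|e^{3TA/4}\zeta\|_{\omega_1}\,\|e^{TA/2}J_T\Phi\|_\omega}.
\end{equation}
\end{theorem}

The theorem rests on the first of the following lemmas. The second describes the pairs $(\zeta,\Phi)$ that matter in (\ref{dual}) when $T$ is small. Both are proved after the theorem.

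\begin{lemma}\label{split}
Let $X,X_1,X_2$ be real Hilbert spaces and $S\in\mathcal L(X)$. Let $\mathcal C\in\mathcal L(X,X_1)$ and $\mathcal B\in\mathcal L(X,X_2)$ be injective, and let $\rho,\Lambda>0$. There is $F\in\mathcal L(X_1,X_2)$ with $\|F\|\le\Lambda$ and $\|S+\mathcal B^*F\mathcal C\|\le\rho$ if and only if
\begin{equation}\label{bil}
\langle S\zeta,\Phi\rangle\le\rho\|\zeta\|\|\Phi\|+\Lambda\|\mathcal C\zeta\|\|\mathcal B\Phi\|
\quad\text{for all }\zeta,\Phi\in X.
\end{equation}
\end{lemma}

\begin{lemma}\label{compact}
(i) Let $T_n\to0$, and let $\zeta_n,\Phi_n$ be unit vectors with $D_{T_n}(\zeta_n,\Phi_n)\ge0$. Along a subsequence, $\zeta_n$ and $\Phi_n$ converge in $L^2(\Omega)$ to the same $\varphi\in\Sigma$, and
\[
0\le\limsup_{n\to\infty}D_{T_n}(\zeta_n,\Phi_n)\le\gamma-Q(\varphi).
\]
(ii) Let $\varphi\in\Sigma$, and let $\zeta_T,\Phi_T$ be unit vectors with $\|\zeta_T-\varphi\|+\|\Phi_T-\varphi\|=o(\sqrt T)$. Then $\liminf_{T\to0}D_T(\zeta_T,\Phi_T)\ge\gamma-Q(\varphi)$.
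\end{lemma}

\begin{proof}[Proof of Theorem \ref{duality}]
The choice $\zeta=\Phi=\xi_1$ shows that the supremum is positive. Take a maximizing sequence converging weakly to some $(\zeta,\Phi)$. Since $e^{2TA}$ is compact, $\langle e^{2TA}\zeta,\Phi\rangle\ge e^{-2\gamma T}$, so $\zeta$ and $\Phi$ are nonzero. As $\mathcal B_T$ and $\mathcal C_T$ are compact and injective, the denominators have a positive limit. Thus the supremum is finite. It is the least $\Lambda$ for which (\ref{bil}) holds with $S=e^{2TA}$, $\mathcal B=\mathcal B_T$, $\mathcal C=\mathcal C_T$ and $\rho=e^{-2\gamma T}$. Lemma \ref{split} and (\ref{mon}) finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{split}]
The necessity of (\ref{bil}) is clear. Assume (\ref{bil}), and write $\|\cdot\|_1$ for the trace norm. By polar decomposition, operators $Z,\Psi$ defined on $\mathbb R^n$ satisfy
\begin{equation}\label{balanced}
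\|Z\Psi^*\|_1=\tr(Z^*Z)\quad\text{whenever }Z^*Z=\Psi^*\Psi.
\end{equation}

Let $W\in\mathcal L(X)$ have finite rank $n\ge1$. Its singular value decomposition gives $W=Z\Psi^*$, with $Z,\Psi:\mathbb R^n\to X$ injective and $Z^*Z=\Psi^*\Psi$. The matrices $P_1=(\mathcal CZ)^*\mathcal CZ$ and $P_2=(\mathcal B\Psi)^*\mathcal B\Psi$ are positive definite. So is
\[
M=P_1^{-1/2}\big(P_1^{1/2}P_2P_1^{1/2}\big)^{1/2}P_1^{-1/2},
\]
and $MP_1M=P_2$. After multiplying $Z$ and $\Psi$ on the right by the same orthogonal matrix, we may assume $M=\operatorname{diag}(m_1,\dots,m_n)$.

Let $\zeta_i$ and $\Phi_i$ be the columns of $Z$ and $\Psi$. Then $\|\zeta_i\|=\|\Phi_i\|$ and $\|\mathcal B\Phi_i\|=m_i\|\mathcal C\zeta_i\|$. Apply (\ref{balanced}) to the pairs $(Z,\Psi)$ and $(\mathcal CZM^{1/2},\mathcal B\Psi M^{-1/2})$. This gives
\[
\|W\|_1=\sum_i\|\zeta_i\|\|\Phi_i\|,\qquad
\|\mathcal CW\mathcal B^*\|_1=\sum_i\|\mathcal C\zeta_i\|\|\mathcal B\Phi_i\|.
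\]
Summing (\ref{bil}) over the pairs $(\zeta_i,\Phi_i)$, we obtain
\[
\tr(SW)\le\rho\|W\|_1+\Lambda\|\mathcal CW\mathcal B^*\|_1.
\]
By the Hahn--Banach theorem, the functional $(W,\mathcal CW\mathcal B^*)\mapsto\tr(SW)$ extends to all pairs $(W_1,W_2)$ of trace class operators, with the bound $\rho\|W_1\|_1+\Lambda\|W_2\|_1$. The extension has the form $\tr(S_0W_1)-\tr(FW_2)$ with $\|S_0\|\le\rho$ and $\|F\|\le\Lambda$. Testing with $W$ of rank one gives $S+\mathcal B^*F\mathcal C=S_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compact}]
Put $c_{T,j}=(1-e^{-2T\lambda_j})/(2T)$ and $Q_T(\zeta)=\sum_jc_{T,j}\langle\zeta,\xi_j\rangle^2$. For unit vectors, polarization gives
\begin{equation}\label{polar}
D_T(\zeta,\Phi)=\frac{1-e^{-2\gamma T}}{2T}-\frac{Q_T(\zeta)+Q_T(\Phi)}2-\frac{\|e^{TA}(\zeta-\Phi)\|^2}{4T}.
\end{equation}
The numbers $c_{T,j}$ are nondecreasing in $j$, are at most $\min\{\lambda_j,1/(2T)\}$, and tend to $\lambda_j$ as $T\to0$. Fix $C_0$ with $c_{T,j}+C_0\ge1$ for all $j$ and all $T\le1$.

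(i) By (\ref{polar}), $Q_{T_n}(\zeta_n)$ and $Q_{T_n}(\Phi_n)$ are bounded, and $\|e^{T_nA}(\zeta_n-\Phi_n)\|\to0$. For each $J$ it follows that
\[
\limsup_{n\to\infty}\sum_{j\ge J}\big(\langle\zeta_n,\xi_j\rangle^2+\langle\Phi_n,\xi_j\rangle^2\big)\le\frac C{\lambda_J+C_0}.
\]
Hence both sequences are relatively compact, and along a subsequence they have a common limit $\varphi$. Fatou's lemma gives $\sum_j\lambda_j\langle\varphi,\xi_j\rangle^2\le\liminf Q_{T_n}(\zeta_n)$, and likewise for $\Phi_n$. So $\varphi\in\Sigma$, this sum equals $Q(\varphi)$, and (\ref{polar}) yields the claim.

(ii) The norm $(Q_T(\zeta)+C_0\|\zeta\|^2)^{1/2}$ is at most $CT^{-1/2}\|\zeta\|$, and $Q_T(\varphi)\le Q(\varphi)$. By the triangle inequality, $\limsup Q_T(\zeta_T)\le Q(\varphi)$, and likewise for $\Phi_T$. The last term of (\ref{polar}) tends to zero, and the claim follows.
\end{proof}

\section{Observation at one short time}

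In this section $H=\gamma_0-A$, which is a positive operator. Since $e^{-tH}=e^{-\gamma_0t}e^{tA}$, the two semigroups are interchangeable in the statements below. For $c\in\mathbb R$, the function $w(s)=\cos(s\sqrt{H-c})\varphi$ solves the Dirichlet problem for the wave equation $w''=(c-H)w$ with data $(\varphi,0)$. We use two known facts.
\begin{itemize}
\item[(W1)] \emph{Finite speed of propagation.} For $\varphi\in L^2(\Omega)$, the function $\cos(s\sqrt{H-c})\varphi$ is supported in $\{x:\dist(x,\supp\varphi)\le|s|\}$.
\item[(W2)] \emph{Unique continuation} (\cite{T}; see also \cite[Section 3]{LL2}). Let $\varphi\in H_0^1(\Omega)$. If $\cos(s\sqrt H)\varphi$ vanishes on a fixed neighborhood of $x_0\in\Omega$ for all $|s|<R$, then $\varphi=0$ on $\{x:\dist(x,x_0)<R\}$.
\end{itemize}

\begin{definition}\label{hidden}
Let $G\subset\Omega$ be nonempty and open, and let $a\ge0$. A function $\varphi\in\Sigma$ is \emph{hidden from $G$ at level $a$} if there are $\zeta_t\in L^2(\Omega)$ such that, as $t\to0$,
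\[
\|\zeta_t-\varphi\|=o(\sqrt t)\quad\text{and}\quad\|e^{tA}\zeta_t\|_G=O(e^{-a/t}).
\]
\end{definition}

\begin{remark}\label{mult}
Every $\varphi\in\Sigma$ is hidden at level $0$. Suppose that operators $N_t$ satisfy
\begin{equation}\label{Nt}
N_t\xi_j=n_{t,j}\xi_j,\qquad|n_{t,j}-1|\le C\min\{1,t(1+|\lambda_j|)\}.
\end{equation}
Then they are uniformly bounded, and $\|N_t\varphi-\varphi\|=o(\sqrt t)$ for all $\varphi\in H_0^1(\Omega)$. This follows by dominated convergence, since $|n_{t,j}-1|^2/t$ is at most $C(1+|\lambda_j|)$ and tends to zero for each $j$.
\end{remark}

\subsection{Hidden states in any dimension}

\begin{theorem}\label{thmhide}
Let $G\subset\Omega$ be nonempty and open, let $\varphi\in\Sigma$, and let $0<a<\frac{\pi^2}{16}\delta(\varphi,G)^2$. Then $\varphi$ is hidden from $G$ at level $a$. One can take $\zeta_t=N_t\varphi$ with $N_t$ as in (\ref{Nt}).
\end{theorem}

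\begin{proof}
\emph{Step 1. We decompose the function $\min\{k^2,a\}$.}

For $s>0$ and $k\ge0$, put $h_s(k)=s-\sqrt{(s^2-k^2)_+}$. With $s=\sqrt a\sin\theta$, we have
\[
\int_0^{\pi/2}s^2\,d\theta=\frac\pi4a,\qquad
\int_0^{\pi/2}s\sqrt{(s^2-k^2)_+}\,d\theta=\frac\pi4(a-k^2)_+ .
\]
Indeed, for $k^2<a$ the second integral equals $\frac12\int_{k^2}^a\sqrt{(u-k^2)/(a-u)}\,du$. Therefore
\begin{equation}\label{super}
\frac4\pi\int_0^{\pi/2}s\,h_s(k)\,d\theta=\min\{k^2,a\}.
\end{equation}
The integrand equals $s^2$ for $s\le k$ and $k^2/(1+\sqrt{1-k^2/s^2})$ for $s\ge k$. So its total variation is at most $2\min\{k^2,a\}$.

For an integer $n>4$ and $1\le i\le n$, put $s_i=\sqrt a\sin\frac{i\pi}{2n}$ and $\rho_i=2s_i/(n-4)$. The Riemann sum $\frac2n\sum_is_ih_{s_i}(k)$ differs from (\ref{super}) by at most $\frac4n\min\{k^2,a\}$. Hence
\begin{equation}\label{riemann}
\sum_{i=1}^n\rho_ih_{s_i}(k)\ge\min\{k^2,a\}\quad\text{for all }k\ge0.
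\end{equation}
As $n\to\infty$, we have $\sum_i\rho_i\to\frac4\pi\sqrt a<\delta(\varphi,G)$. Fix $n$ with $\sum_i\rho_i<\delta(\varphi,G)$.

\smallskip
\noindent\emph{Step 2. We construct $N_t$.}

Define
\begin{equation}\label{psi}
\psi_t(k)=\prod_{i=1}^n\frac{\cos\big(\rho_i\sqrt{k^2-s_i^2/t^2}\big)}{\cosh(\rho_is_i/t)},\qquad k\ge0.
\end{equation}
By (W1), $\psi_t(\sqrt H)\varphi=0$ on $G$. The $i$-th factor has modulus at most $2e^{-\rho_ih_{s_i}(tk)/t}$. So (\ref{riemann}) gives
\begin{equation}\label{psibound}
|\psi_t(k)|\le2^ne^{-\min\{tk^2,\,a/t\}}.
\end{equation}
If $tk\le s_1$, the $i$-th factor lies between $e^{-\rho_ih_{s_i}(tk)/t}$ and $1$, because $\cosh(x-y)\ge e^{-y}\cosh x$ for $y\ge0$. Since $h_s(k)\le k^2/s$, we get $|\psi_t(k)-1|\le Ctk^2$ in this range. When $t\le s_1^2$, this range contains all $k$ with $tk^2\le1$.

Put $n_t(k)=e^{tk^2}\psi_t(k)$ for $tk\le\sqrt a$, and $n_t(k)=0$ otherwise. The preceding bounds give $|n_t(k)-1|\le C\min\{1,tk^2\}$ for small $t$. Thus $N_t=n_t(\sqrt H)$ satisfies (\ref{Nt}). On $G$, the function $e^{-tH}N_t\varphi$ coincides with $(e^{-tH}N_t-\psi_t(\sqrt H))\varphi$. The symbol of the last operator vanishes for $tk\le\sqrt a$, and elsewhere it is bounded by $2^ne^{-a/t}$, by (\ref{psibound}). Hence $\|e^{-tH}N_t\varphi\|_G\le2^ne^{-a/t}$.
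\end{proof}

\subsection{An extremal function}

\begin{lemma}\label{lemGamma}
Formula (\ref{Gamma}) defines a continuous function of $b>0$ and $r\ge0$. As $r/b\to0$,
\begin{equation}\label{asym}
\Gamma_b(r)=\frac{\pi^2}{16}r^2\big(1+O(e^{-b/r})\big).
\end{equation}
\end{lemma}

\begin{proof}
The quotient $(\K-\E)/(m^2\K)$ is the mean of $\sin^2\theta$ over $(0,\pi/2)$ for the weight $(1-m^2\sin^2\theta)^{-1/2}$. The logarithmic derivative of this weight with respect to $m$ increases with $\theta$, so the mean increases with $m$. Since $\K\to\infty$ and $\E\to1$ as $m\to1$, the map $m\mapsto(\K-\E)/(m\K)$ is an increasing homeomorphism of $(0,1)$. This gives continuity for $r>0$. Put
\begin{equation}\label{param}
b_m=\frac4\pi(\K-\E),\qquad R_m=\frac4\pi m\K,\qquad a_m=\frac12(mR_m\K'-b_m\E').
\end{equation}
Then (\ref{Gamma}) says that, for some $\sigma>0$,
\begin{equation}\label{scale}
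b=\sigma b_m,\qquad b+r=\sigma R_m,\qquad\Gamma_b(r)=\sigma^2a_m.
\end{equation}
Let $\varepsilon=1-m^2\to0$. The classical expansions are $\K=\frac12\ln(16/\varepsilon)+o(1)$, $\E=1+O(\varepsilon\K)$, and $\K',\E'=\frac\pi2+O(\varepsilon)$. They give $a_m=1+O(\varepsilon\K)$, $R_m-b_m=\frac4\pi+O(\varepsilon\K)$, and $b/r=\K-1+o(1)$. As $\varepsilon\K=O(e^{-\K})$, we obtain (\ref{asym}), and with it continuity at $r=0$.
\end{proof}

\begin{lemma}\label{extremal}
Let $0<b<R$ and $a=\Gamma_b(R-b)$. There are numbers $0<k_1<k_2$ and a function $z$, holomorphic in $\{\im k>0\}$ and continuous up to the real axis, such that
\[
z(-\bar k)=\overline{z(k)},\qquad z(0)=R,\qquad z(k)=b+O(|k|^{-2})\ \text{ as }k\to\infty.
\]
With $P(k)=\im\int_0^kz(s)\,ds$, the following hold:
\begin{itemize}
\item[(a)] $\im z(k)=2k$ and $P(k)=k^2$ for real $k$ with $|k|\le k_1$;
\item[(b)] $\re z(k)=0$ for real $k$ with $k_1\le|k|\le k_2$;
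\item[(c)] $z(k)\in[0,b]$ and $P(k)=a$ for real $k$ with $|k|\ge k_2$;
\item[(d)] $P(s+i\eta)\le\min\{s^2,a\}+R\eta$ for $s\in\mathbb R$ and $\eta\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{scale}) and the scaling $z(k)\mapsto\sigma z(k/\sigma)$, we may assume that $(b,R,a)=(b_m,R_m,a_m)$. We take $k_1=m$ and $k_2=1$. Let $Y(k)=\sqrt{(m^2-k^2)(1-k^2)}$ be the branch in the upper half-plane with $Y(0)=m$. On $(0,m)$, $(m,1)$ and $(1,\infty)$, it equals $|Y|$, $-i|Y|$ and $-|Y|$, respectively. We have
\[
\int_0^m\frac{ds}{|Y|}=\K,\quad\int_0^m\frac{s^2ds}{|Y|}=\K-\E,\quad
\int_m^1\frac{ds}{|Y|}=\K',\quad\int_m^1\frac{s^2ds}{|Y|}=\E'.
\]
The first two formulas show that $b<mR$. Define
\[
I(k)=\int_0^k\frac{\K-\E-\K s^2}{Y(s)}\,ds,\qquad
z(k)=2ik+\frac4\pi\big(\K\,Y(k)+kI(k)\big).
\]
Then $z(0)=R$, and $z$ is real on the imaginary axis, which gives the symmetry. Moreover, $I(m)=0$, and Legendre's relation $\E\K'+\E'\K-\K\K'=\pi/2$ gives $I(1)=-i\pi/2$. Consequently $\im z=2k$ on $[0,m]$, $z$ is purely imaginary on $[m,1]$, $z(1)=0$, and $z$ is real on $[1,\infty)$.

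Put $Z(k)=z(k)/k$. From $(Y/k)'=(k^4-m^2)/(k^2Y)$ we find
\begin{equation}\label{Zprime}
Z'(k)=\frac{bk^2-mR}{k^2Y(k)}.
\end{equation}
Hence $Z(k)=Z_\infty+b/k+O(|k|^{-3})$ at infinity. Since $Z$ is real on $(1,\infty)$ and purely imaginary on the imaginary axis, $Z_\infty=0$. We now use (\ref{Zprime}) on each of the three intervals.

On $(1,\infty)$, the derivative $Z'$ is first positive and then negative, and $Z(1)=Z(\infty)=0$. So $Z\ge0$. Also, $|Y|\ge k^2-1$ and $b<mR$ give
\[
\Big(Z-\frac bk\Big)'=\frac{mR-b(k^2-|Y|)}{k^2|Y|}>0 .
\]
Thus $Z\le b/k$, that is, $0\le z\le b$.

On $(m,1)$, we have $\im Z'=(bk^2-mR)/(k^2|Y|)<0$, so $\im Z$ decreases from $2$ to $0$. Hence $0\le P'(k)\le2k$ for all $k\ge0$. An integration by parts gives
\[
P(1)=\int_0^1k\im Z\,dk=\frac12\int_m^1\frac{mR-bk^2}{|Y|}\,dk=a.
\]
This completes the proof of (a)--(c), and shows that $P(s)\le\min\{s^2,a\}$ on $\mathbb R$.

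On $(0,m)$, we have $Y\le m-k^2$, because $(m-k^2)^2-Y^2=(1-m)^2k^2$. Therefore
\[
\Big(\re Z-\frac Rk\Big)'=\frac{bk^2-R(m-Y)}{k^2Y}\le0.
\]
Since $\re z=R+O(k^2)$ as $k\downarrow0$, this gives $\re z\le R$ on $(0,m)$. So $\re z\le R$ on the whole real axis. As $z$ is bounded, the same holds in the half-plane. Now (d) follows from $\partial_\eta P(s+i\eta)=\re z(s+i\eta)$.
\end{proof}

\begin{remark}\label{maxp}
Let $\mathcal D=\mathbb C\setminus\{k\in\mathbb R:|k|\le k_1\text{ or }|k|\ge k_2\}$. Extend $z$ and $P$ to the lower half-plane by $z(\bar k)=-\overline{z(k)}$ and $P(\bar k)=P(k)$. By (b) and Schwarz reflection, $z$ is bounded and holomorphic in $\mathcal D$, and $P$ is harmonic there. Both $P(k)$ and $\im(kz(k))$ are invariant under conjugation, and both equal $b|\im k|+O(1)$. We shall use the extended maximum principle: a subharmonic function in $\mathcal D$ which is bounded above is at most the supremum of its upper limits at finite boundary points.
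\end{remark}

\subsection{Propagation of smallness}

\begin{theorem}\label{thmsee}
Let $b$ be an admissible radius for $G$. Suppose that $t_n\to0$, that $\zeta_n\to\varphi\in\Sigma$ in $L^2(\Omega)$, and that $\|e^{t_nA}\zeta_n\|_G=O(e^{-a/t_n})$. Then $a\le\Gamma_b(\delta(\varphi,G))$.
\end{theorem}

\begin{proof}
If $\Omega=(0,\ell)$ and $G=(0,b)$, extend $V$ evenly, and $\zeta_n$, $\varphi$ oddly, to $(-\ell,\ell)$. This replaces $G$ by the ball $(-b,b)$. So we may assume that $G$ is a union of balls of radius $b$.

Suppose that $a>\Gamma_b(\delta(\varphi,G))$. By continuity, there are $r>\delta(\varphi,G)$ and $b'\in(0,b)$ such that, with $R=b+r$, we have $a':=\Gamma_{b'}(R-b')\le a$. Choose a ball $B(x_0,b)\subset G$ with $\dist(x_0,\supp\varphi)<R$. For $f\in L^2(\Omega)$ vanishing outside $B(x_0,b-b')$, define the even entire function
\[
U_n(s)=\langle\cos(s\sqrt H)e^{-t_nH}\zeta_n,f\rangle,\qquad s\in\mathbb C.
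\]
For $k\ge0$ we have $|\cos(sk)|e^{-tk^2}\le e^{(\im s)^2/(4t)}$. For real $s$ with $|s|\le b'$, (W1) shows that $\cos(s\sqrt H)f$ vanishes a.e. outside $B(x_0,b)$. Hence, with $C$ independent of $n$,
\begin{equation}\label{Ubounds}
|U_n(s)|\le Ce^{(\im s)^2/(4t_n)}\ \text{ on }\mathbb C,\qquad
|U_n(s)|\le Ce^{-a'/t_n}\ \text{ on }[-b',b'].
\end{equation}

Take $z$ and $P$ from Lemma \ref{extremal} for the pair $(b',R)$. By Remark \ref{maxp}, the function
\[
t_n\ln|U_n(z(k))|-\im(kz(k))+P(k)
\]
is subharmonic (or identically $-\infty$) and bounded above in $\mathcal D$. On both sides of the slit $|k|\le k_1$, we have $\im(kz)-P=k^2=(\im z)^2/4$. On both sides of the slits $|k|\ge k_2$, we have $z\in[-b',b']$ and $\im(kz)-P=-a'$. By (\ref{Ubounds}) and the maximum principle, the function is at most $t_n\ln C$ in $\mathcal D$.

As $\eta$ runs from $0$ to $\infty$, the real function $z(i\eta)$ runs from $R$ to $b'$. Given $s\in(b',R)$, let $\eta>0$ be the first value with $z(i\eta)=s$. Evaluating at $k=i\eta$, we get
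\[
t_n\ln|U_n(s)|\le t_n\ln C-\int_0^\eta\big(z(i\tau)-s\big)\,d\tau.
\]
The integral is positive and independent of $n$. Together with (\ref{Ubounds}), this shows that $U_n(s)\to0$ for all $s\in(-R,R)$. So $\langle\cos(s\sqrt H)\varphi,f\rangle=0$ for these $s$ and all the $f$ above. By (W2), $\varphi=0$ on $\{x:\dist(x,x_0)<R\}$. This contradicts the choice of $x_0$.
\end{proof}

\subsection{Hidden states on an interval}

For an interval touching the boundary, the bound in Theorem \ref{thmsee} is exact.

\begin{theorem}\label{thm1d}
Let $\Omega=(0,\ell)$, $G=(0,b)$ and $\varphi\in\Sigma$. If $0<a<\Gamma_b(\delta(\varphi,G))$, then $\varphi$ is hidden from $G$ at level $a$.
\end{theorem}

\begin{proof}
Put $L=b+\delta(\varphi,G)$. Then $b<L<\ell$, and $\varphi=0$ on $(0,L)$. By continuity, $a=\Gamma_b(R-b)$ for some $R\in(b,L)$. Take $P$ from Lemma \ref{extremal} for the pair $(b,R)$, and put $\eta=(L-R)/2$.

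\smallskip
\noindent\emph{Step 1. We pass to a dual problem.}

Let $\zeta_t$ minimize $\|\zeta-\varphi\|^2+e^{2a/t}\|e^{-tH}\zeta\|_G^2$ over $L^2(\Omega)$, and let $j_t$ be the minimum. Testing with $\zeta=0$ gives $j_t\le1$. It suffices to prove $j_t=o(t)$. Put $v=e^{2a/t}\chi_Ge^{-tH}\zeta_t$ and $g=\varphi-\zeta_t$. The Euler--Lagrange equation is $g=e^{-tH}v$, and it implies
\begin{equation}\label{jt}
j_t=\|g\|^2+e^{-2a/t}\|v\|^2=\langle g,\varphi\rangle.
\end{equation}
In particular, $\|g\|\le1$ and $\|v\|\le e^{a/t}$. We shall show that $g$ is exponentially small on $(L,\ell)$.

\smallskip
\noindent\emph{Step 2. We estimate a transform of $v$.}

Let $u_0(x,k)$ and $u_1(x,k)$ solve $-u''+(V+\gamma_0)u=k^2u$ with
\[
u_0(0,k)=0,\quad u_0'(0,k)=k,\qquad u_1(\ell,k)=0,\quad u_1'(\ell,k)=-k.
\]
The following facts are standard \cite[Chapters 1 and 2]{PT}. Both functions are entire in $k$, with
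\[
|u_0(x,k)|\le Ce^{x|\im k|},\qquad|u_1(x,k)|\le Ce^{(\ell-x)|\im k|}.
\]
The function $W(k)=u_0(\ell,k)$ has only simple zeros. They are $k=0$ and the $k$ for which $k^2$ is an eigenvalue of $H$. Finally, $W(k)=\sin k\ell+O(|k|^{-1}e^{\ell|\im k|})$. Thus
\begin{equation}\label{Wlow}
|W(k)|\ge\tfrac14e^{\ell|\im k|}
\end{equation}
when $|\im k|$ is large, and also when $|\re k|=(n+\frac12)\pi/\ell$ with $n$ a large integer.

Define
\[
\hat v(k)=\int_0^bv\,u_0(\cdot,k)\,dx,\qquad
\hat g(k)=\int_0^\ell g\,u_0(\cdot,k)\,dx,\qquad
h(k)=e^{-tk^2}\hat v(k).
\]
Then $|\hat v(k)|\le Ce^{a/t}e^{b|\im k|}$ and $|\hat g(k)|\le Ce^{\ell|\im k|}$. The number $\Lambda_t=1+\sup_{\mathbb R}|h|$ is finite. The function $t\ln|\hat v(k/t)|-P(k)$ is subharmonic (or identically $-\infty$) and bounded above in $\mathcal D$. By (a) and (c) of Lemma \ref{extremal}, it is at most $t\ln(C\Lambda_t)$ on the boundary, hence in $\mathcal D$. Using (d) and $R+\eta=L-\eta$, we conclude that
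\begin{equation}\label{hbound}
|h(k)|\,e^{-L|\im k|}\le C\Lambda_t\exp\Big(-\frac{\eta^2+(s^2-a)_+}t\Big)
\quad\text{for }k=\frac{s\pm i\eta}t,\ s\in\mathbb R.
\end{equation}

\smallskip
\noindent\emph{Step 3. We show that $\Lambda_t$ stays bounded.}

Since $g=e^{-tH}v$, the functions $h$ and $\hat g$ agree at every zero of $W$. So $(h-\hat g)/W$ is entire. Apply the maximum modulus principle in the rectangles $|\im k|\le\eta/t$, $|\re k|\le(n+\frac12)\pi/\ell$. For fixed $t$, the function $h$ tends to zero on the vertical sides as $n\to\infty$. For small $t$, (\ref{Wlow}), (\ref{hbound}) and $L<\ell$ then give
\[
|(h-\hat g)/W|\le C+C\Lambda_te^{-\eta^2/t}\quad\text{on }\mathbb R.
\]
On $\mathbb R$ we also have $|W|+|\hat g|\le C$. Hence $\Lambda_t\le C+C\Lambda_te^{-\eta^2/t}$, and so $\Lambda_t\le C$ for small $t$.

\smallskip
\noindent\emph{Step 4. We estimate $g$ on $(L,\ell)$.}

For $x\ge b$, the formula for the Green function gives
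\[
\big((H-k^2)^{-1}v\big)(x)=\frac{u_1(x,k)\,\hat v(k)}{kW(k)}.
\]
By the residue theorem,
\[
e^{-t\nu}=\frac1{\pi i}\int_{\im k=\eta/t}\frac{ke^{-tk^2}}{\nu-k^2}\,dk\quad\text{for }\nu>0,
\]
where the line is oriented from left to right. Therefore
\[
g(x)=\frac1{\pi i}\int_{\im k=\eta/t}h(k)\,\frac{u_1(x,k)}{W(k)}\,dk,\qquad x\ge b.
\]
For $x\ge L$, we have $|u_1(x,k)/W(k)|\le Ce^{-L\im k}$ on this line. So (\ref{hbound}) and Step 3 give $|g(x)|\le Ct^{-1}e^{-\eta^2/t}$ on $(L,\ell)$. By (\ref{jt}), $j_t=o(t)$.
\end{proof}

\section{Minimal norms for short sampling periods}

\subsection{Lower bounds for all feedback laws}

In this subsection, $\omega$ and $\omega_1$ are arbitrary nonempty open subsets of $\Omega$.

\begin{theorem}\label{lower}
Let $\varphi\in\Sigma$ satisfy $Q(\varphi)<\gamma$. If $\varphi$ is hidden from $\omega$ at level $a$ and from $\omega_1$ at level $a_1$, then
\begin{equation}\label{levels}
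\liminf_{T\to0}T\ln\N(T,\gamma)\ge2a+\tfrac43a_1.
\end{equation}
In particular, $\liminf_{T\to0}T\ln\N(T,\gamma)\ge\kappa_-(\gamma)$ for every $\gamma>\lambda_1$.
\end{theorem}

\begin{proof}
Let $\zeta^0_t$ and $\zeta^1_t$ be the families in Definition \ref{hidden} for $\omega$ and $\omega_1$. Fix $\varepsilon>0$ and put
\begin{equation}\label{test}
\zeta_T=\zeta^1_{3T/4},\qquad\Phi_T=J_T^{-1}e^{\varepsilon TA/2}\,\zeta^0_{(1+\varepsilon)T/2}.
\end{equation}
The operator $J_T^{-1}e^{\varepsilon TA/2}$ multiplies $\xi_j$ by $xe^{-\varepsilon x}/(1-e^{-x})$, where $x=\lambda_jT/2$. So it satisfies (\ref{Nt}) with $t=T$. By Remark \ref{mult}, $\|\zeta_T-\varphi\|+\|\Phi_T-\varphi\|=o(\sqrt T)$. Also,
\begin{equation}\label{small}
\|e^{3TA/4}\zeta_T\|_{\omega_1}\le Ce^{-\frac{4a_1}{3T}},\qquad
\|e^{TA/2}J_T\Phi_T\|_\omega\le Ce^{-\frac{2a}{(1+\varepsilon)T}}.
\end{equation}
These properties persist when $\zeta_T$ and $\Phi_T$ are normalized. Lemma \ref{compact}(ii) then gives $D_T(\zeta_T,\Phi_T)\ge c$ for small $T$. Inserting this and (\ref{small}) in (\ref{dual}), and letting $\varepsilon\to0$, we obtain (\ref{levels}). The last assertion follows from Theorem \ref{thmhide}; when one of the two distances is zero, we use the level $0$ for that region.
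\end{proof}

\begin{corollary}\label{cor}
(i) Every family $\mathcal F_T$ with $\limsup_{T\to0}\|S_T(\mathcal F_T)\|<1$ satisfies (\ref{theirs}). This includes the law of \cite{LLW}, for every $\gamma>0$.

(ii) Let $0<\kappa<\frac{\pi^2}8\sup_{x\in\Omega}\dist(x,\omega)^2$. There is $C_1>0$ with the following property. Let $M\ge1$ and $\gamma\ge2C_1M\ln(2M)$. For all sufficiently small $T$, every $F$ such that
\[
\|S_T(F)^n\|\le Me^{-2\gamma nT}\quad\text{for all }n\ge0
\]
has norm at least $e^{\kappa/T}$.
\end{corollary}

\begin{proof}
(i) Such a family is contracting with any fixed rate once $T$ is small. Given $x\in\Omega$, take $\varphi\in\Sigma$ supported in a small ball around $x$, and apply Theorem \ref{lower} with a rate larger than $Q(\varphi)$. Shrinking the ball gives (\ref{theirs}). In the proof of \cite[Theorem 4.1]{LLW}, the state $y(2T)$ is split into three terms, bounded by $\frac19$, $\frac13$ and $\frac49$ times $e^{-2\gamma T}\|y(0)\|$. Thus $\|S_T(\mathcal F_T)\|\le\frac89$ for that law.

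(ii) Choose $\varphi\in\Sigma\cap C_c^\infty(\Omega)$, $a<\frac{\pi^2}{16}\delta(\varphi,\omega)^2$ and $\varepsilon>0$ with $2a/(1+\varepsilon)=\kappa$. Define $\Phi_T$ by (\ref{test}), using the family from Theorem \ref{thmhide}. Then $\Phi_T\to\varphi$, and $\|\mathcal B_T\Phi_T\|_\omega\le CTe^{-\kappa/T}$ by (\ref{small}). Since $\Phi_T$ is the image of $\varphi\in D(A)$ under a uniformly bounded function of $A$, we also have $\|(e^{2TA}-I)\Phi_T\|\le CT$.

Suppose that $\|F\|<e^{\kappa/T}$, and put $y_n=S_T(F)^n\varphi$. By (\ref{mon}) and $\|y_n\|\le M$,
\[
|\langle y_{n+1}-y_n,\Phi_T\rangle|\le C_1MT,
\]
with $C_1$ independent of $M$, $\gamma$ and $F$. For $n=\lfloor1/(4C_1MT)\rfloor$, this gives
\[
\tfrac34-o(1)\le\langle y_n,\Phi_T\rangle\le Me^{-\gamma/(2C_1M)}+o(1)\le\tfrac12+o(1),
\]
where the error terms do not depend on $F$. This is impossible for small $T$.
\end{proof}

\subsection{The threshold and the exponent}

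\begin{theorem}\label{main}
Assume (H), and let $\gamma>\lambda_1$.

(i) If $\gamma<\gamma_c$, then
\begin{equation}\label{N0}
\lim_{T\to0}\N(T,\gamma)=\N_0(\gamma):=4\sup_{\varphi\in\Sigma,\ Q(\varphi)<\gamma}
\frac{\gamma-Q(\varphi)}{\|\varphi\|_\omega\|\varphi\|_{\omega_1}}<\infty.
\end{equation}

(ii) If $\gamma=\gamma_c$, then $\N(T,\gamma)\to\infty$ and $T\ln\N(T,\gamma)\to0$ as $T\to0$.

(iii) If $\gamma>\gamma_c$, then
\[
0<\kappa_-(\gamma)\le\liminf_{T\to0}T\ln\N(T,\gamma)\le\limsup_{T\to0}T\ln\N(T,\gamma)\le\kappa_+(\gamma)<\infty.
\]

(iv) If $\gamma_c<\infty$, then there is $c>0$ such that, as $\gamma\downarrow\gamma_c$,
\[
\kappa_-(\gamma)\to0\quad\text{and}\quad
\kappa_+(\gamma)=\kappa_-(\gamma)\Big(1+O\big(e^{-c/\sqrt{\kappa_-(\gamma)}}\big)\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1. We show that $Q(\varphi)<\gamma$ can be replaced by $Q(\varphi)\le\gamma$ in (\ref{kminus}) and (\ref{kplus}).}

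Only functions $\varphi\in\Sigma$ which vanish on a nonempty open set need to be considered. Such a $\varphi$ is not an eigenfunction of $A$, by unique continuation. So the distribution
\begin{equation}\label{resid}
f=(-\Delta+V-Q(\varphi))\varphi
\end{equation}
is nonzero. It is supported in $\supp\varphi$. For $\chi\in C_c^\infty(\Omega)$,
\begin{equation}\label{variation}
Q(\varphi+s\chi)-Q(\varphi)\|\varphi+s\chi\|^2=2s\langle f,\chi\rangle+O(s^2).
\end{equation}
Given $\varepsilon>0$, choose $\chi$ supported within distance $\varepsilon$ of $\supp\varphi$, with $\langle f,\chi\rangle<0$. Let $\varphi_s$ be $\varphi+s\chi$, normalized. For small $s>0$, we have $Q(\varphi_s)<Q(\varphi)$ and $\delta(\varphi_s,G)\ge\delta(\varphi,G)-\varepsilon$ for $G=\omega,\omega_1$. Since $\varphi_s\to\varphi$ in $L^2(\Omega)$, we also have $\delta(\varphi_s,G)\le\delta(\varphi,G)+\varepsilon$ for small $s$. The claim follows from the continuity of $\Gamma_b$ and $\Gamma_{b_1}$.

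\smallskip
\noindent\emph{Step 2. We prove that, for every $\gamma>\lambda_1$,}
\begin{equation}\label{upper}
\limsup_{T\to0}T\ln\N(T,\gamma)\le\kappa_+(\gamma).
\end{equation}

Let $T_n\to0$ realize the upper limit. Choose unit vectors $\zeta_n,\Phi_n$ for which the quotient in (\ref{dual}) is at least $\frac n{n+1}\N(T_n,\gamma)$. By Lemma \ref{compact}(i), we may assume that both converge to some $\varphi\in\Sigma$ with $Q(\varphi)\le\gamma$, and that $D_{T_n}(\zeta_n,\Phi_n)$ is bounded. Passing to a further subsequence, the limits
\[
\alpha=-\lim_{n\to\infty}T_n\ln\|e^{T_nA/2}J_{T_n}\Phi_n\|_\omega,\qquad
\alpha_1=-\lim_{n\to\infty}T_n\ln\|e^{3T_nA/4}\zeta_n\|_{\omega_1}
\]
exist in $[0,\infty]$. The left side of (\ref{upper}) is at most $\alpha+\alpha_1$.

Apply Theorem \ref{thmsee} to $\zeta_n$, with $t_n=3T_n/4$ and any $a<\frac34\alpha_1$. It gives $\alpha_1\le\frac43\Gamma_{b_1}(\delta(\varphi,\omega_1))$. Applied to $J_{T_n}\Phi_n\to\varphi$, with $t_n=T_n/2$, it gives $\alpha\le2\Gamma_b(\delta(\varphi,\omega))$. By Step 1, (\ref{upper}) follows.

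\smallskip
\noindent\emph{Step 3. We prove (i) and (ii).}

Let $\gamma\le\gamma_c$. Then no denominator in (\ref{N0}) vanishes. Taking $\zeta=\Phi=\varphi$ in (\ref{dual}) and using Lemma \ref{compact}(ii), we find
\begin{equation}\label{liminfN0}
\liminf_{T\to0}\N(T,\gamma)\ge\N_0(\gamma).
\end{equation}

Suppose that $\gamma<\gamma_c$. Take $T_n\to0$ realizing $\limsup_{T\to0}\N(T,\gamma)$, and choose $\zeta_n,\Phi_n,\varphi$ as in Step 2. Since $Q(\varphi)\le\gamma<\gamma_c$, we have $\|\varphi\|_\omega\|\varphi\|_{\omega_1}>0$. Lemma \ref{compact}(i) gives
\[
\limsup_{T\to0}\N(T,\gamma)\le\frac{4(\gamma-Q(\varphi))}{\|\varphi\|_\omega\|\varphi\|_{\omega_1}}.
\]
The right side is finite and at most $\N_0(\gamma)$. With (\ref{liminfN0}), this proves (i).

Now let $\gamma=\gamma_c$. If $Q(\varphi)<\gamma_c$, then $\delta(\varphi,\omega)=\delta(\varphi,\omega_1)=0$. So $\kappa_\pm(\gamma_c)=0$. By Theorem \ref{lower} and (\ref{upper}), $T\ln\N(T,\gamma_c)\to0$. In view of (\ref{liminfN0}), it remains to show that $\N_0(\gamma_c)=\infty$.

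Suppose that $\N_0(\gamma_c)<\infty$. Choose $G\in\{\omega,\omega_1\}$ with $\mu(G)=\gamma_c$. By Rellich's theorem, $\mu(G)$ is attained by some $\varphi$. For every $\chi\in C_c^\infty(\Omega)$ and $s\in\mathbb R$, the definition of $\N_0$ gives
\[
\gamma_c\|\varphi+s\chi\|^2-Q(\varphi+s\chi)\le\tfrac14\N_0(\gamma_c)\,|s|\,\|\chi\|_G\,\|\varphi+s\chi\|.
\]
Letting $s\to0^\pm$ and using (\ref{variation}), we get $|\langle f,\chi\rangle|\le C\|\chi\|_G$, with $f$ as in (\ref{resid}). Thus $f$ is an $L^2$ function which vanishes a.e. outside $G$. It also vanishes in the open set $G$, because $\varphi$ does. So $f=0$, contrary to Step 1.

\smallskip
\noindent\emph{Step 4. We prove (iii).}

By Theorem \ref{lower} and (\ref{upper}), only the two outer inequalities remain. The exponent $\kappa_+(\gamma)$ is finite because $\dist$ is bounded on $\Omega\times\Omega$.

Let $G$ have an admissible radius, and let $\varphi\in H_0^1(\Omega)$ vanish a.e. in $G$. Extend $\varphi$ by zero. We use two facts about $u\in H^1(\mathbb R^d)$ from \cite[Theorems 6.2.1 and 9.1.3]{AH}. First, quasi-every point is a Lebesgue point of $u$. Second, for an open set $U$, we have $u\in H_0^1(U)$ if and only if the Lebesgue values of $u$ vanish quasi-everywhere outside $U$. Each point of $\overline G$ lies in the closure of a ball contained in $G$. So the Lebesgue values of $\varphi$ vanish on $\overline G$, and $\varphi\in H_0^1(\Omega\setminus\overline G)$.

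Hence $\mu(G)$ is the infimum of $Q$ over $\Sigma\cap C_c^\infty(\Omega\setminus\overline G)$. Every function in this set has $\delta(\varphi,G)>0$. Therefore $\kappa_-(\gamma)>0$ for $\gamma>\gamma_c$.

\smallskip
\noindent\emph{Step 5. We prove (iv).}

Suppose that $\kappa_-(\gamma)$ does not tend to zero as $\gamma\downarrow\gamma_c$. Then there are $r>0$, $G\in\{\omega,\omega_1\}$ and $\varphi_n\in\Sigma$ with $\delta(\varphi_n,G)\ge r$ and $\limsup Q(\varphi_n)\le\gamma_c$. A weak limit point $\varphi$ in $H_0^1(\Omega)$ belongs to $\Sigma$, and it satisfies $\delta(\varphi,G)\ge r$ and $Q(\varphi)\le\gamma_c$. By Step 1, this contradicts $\kappa_-(\gamma_c)=0$.

Finally, every distance occurring in (\ref{kplus}) is at most $\sqrt{12\kappa_-(\gamma)}/\pi$. So (\ref{asym}) gives the stated relation between $\kappa_+$ and $\kappa_-$.
\end{proof}

\begin{theorem}\label{exact}
Assume one of the following:
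\begin{itemize}
\item[(a)] $d=1$, and $\omega$, $\omega_1$ are intervals of lengths $b$, $b_1$, each sharing an endpoint with $\Omega$;
\item[(b)] $d=3$, $\Omega=B(0,\ell)$, $\omega=B(0,b)$, $\omega_1=B(0,b_1)$, and $V$ is radial.
\end{itemize}
Then, for every $\gamma>\lambda_1$,
\[
\lim_{T\to0}T\ln\N(T,\gamma)=\kappa_+(\gamma).
\]
\end{theorem}

\begin{proof}
In both cases (H) holds, so the upper bound is (\ref{upper}). Let $\varphi\in\Sigma$ with $Q(\varphi)<\gamma$.

In case (a), apply Theorem \ref{thm1d} to each region, reflecting the interval if needed. It shows that $\varphi$ is hidden from $\omega$ at every level below $\Gamma_b(\delta(\varphi,\omega))$, and from $\omega_1$ at every level below $\Gamma_{b_1}(\delta(\varphi,\omega_1))$. The level $0$ is always available. So (\ref{levels}) gives the lower bound.

In case (b), replace $\varphi$ by the square root of the spherical mean of $\varphi^2$. This function is in $\Sigma$, has the same two distances, and has no larger value of $Q$. The map $\varphi\mapsto\sqrt{4\pi}\,\rho\,\varphi(\rho)$ is unitary from the radial functions in $L^2(\Omega)$ onto $L^2(0,\ell)$. It carries $A$ to $\partial_\rho^2-V$ with Dirichlet conditions, and $\|\cdot\|_{B(0,b)}$ to $\|\cdot\|_{(0,b)}$. So Theorem \ref{thm1d} applies again, and we conclude as in case (a).
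\end{proof}

\begin{remark}\label{mono}
The function $\Gamma_b$ is nondecreasing. To see this, let $0<r<r'$, and take $z$ from Lemma \ref{extremal} for the pair $(b',b+r')$, with $b'<b$ close to $b$. If $\Gamma_b(r')<a<\Gamma_b(r)$, then Theorem \ref{thm1d} provides, on a long enough interval, a function $\varphi$ with $\delta(\varphi,(0,b))=r$ which is hidden at level $a$. The argument in the proof of Theorem \ref{thmsee}, with this $z$, shows that $\varphi$ vanishes on $(0,b+r')$, a contradiction.

In the example of Section 1.3, a function $\varphi\in\Sigma$ with $\delta(\varphi,\omega)=r>0$ and $Q(\varphi)<\gamma$ exists exactly when $r<\ell-b-\pi/\sqrt{\gamma+\nu}$. Hence Theorem \ref{exact} gives (\ref{example}).
\end{remark}

\end{document}
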